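# Maximal Causal Emergence of Invertible Linear Stochastic Iteration Systems up to a Dimension-Free Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coarse-grained description of a dynamical system can carry more effective information per dimension than the system itself, an effect called causal emergence. For linear iterations with Gaussian noise, two formulas have been proposed for the largest causal emergence reachable by linear coarse-graining, one in terms of eigenvalues and one in terms of singular values. Each can be wrong by an arbitrarily large amount. Under the usual bound on eliminated uncertainty, we determine this maximum for every real invertible parameter matrix, every nondegenerate noise covariance and every macro-dimension $k$, with an error of at most $\ln 2+4/k$ nats. Our formula adds one correction to the singular values. The correction depends on the parity of a count of real eigenvalues and on how close the dynamics is to being skew-symmetric. The constant $\ln2$ is optimal for this formula, and the proof constructs a coarse-graining that meets the lower bound. We also prove that estimating the maximum within a certain absolute constant is NP-hard.

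*Keywords:* Causal Emergence, Effective Information, Coarse-graining, Non-normal Dynamics, Decomposable Numerical Radius.

## 1 Introduction

Fluids, flocks and nervous systems often follow more reliable laws at a large scale than at the scale of their parts. Hoel, Albantakis and Tononi [2] made this observation quantitative. They compare the effective information ($EI$) of a Markov chain before and after coarse-graining, and call an increase causal emergence. Chvykov and Hoel [3] carried $EI$ over to continuous states, and Zhang and Liu [4] used neural networks to learn coarse-grainings from data. To judge such numerical methods, one needs systems whose optimum is known.

Liu, Yuan and Zhang [1] proposed linear systems with Gaussian noise for this purpose. Their main theorem states that, if coarse-graining from dimension $n$ to dimension $k$ eliminates at most $\eta$ nats of uncertainty per dimension, then the maximal causal emergence is

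$$\frac1k\sum_{i=1}^k\ln|\lambda_i|-\frac1n\sum_{i=1}^n\ln|\lambda_i|+\eta. \tag{1.1}$$

Here the $\lambda_i$ are the eigenvalues of the parameter matrix $A$ in order of decreasing modulus. A later paper [5, Eq. (2.9)] considers coarse-grainings with orthonormal rows. For isotropic noise its problem has the same optimum as that of [1] with $\eta=0$, and its answer is (1.1) with singular values in place of the $|\lambda_i|$. Both formulas are right when $A$ is symmetric. In general they are not: Section 4 shows that the first can be too small, and the second too large, by any amount.

The optimization amounts to maximizing the absolute determinant of an orthogonal compression of $A$. Over the complex numbers this maximum is the decomposable numerical radius of Andresen and Marcus [6], which lies between the products of the $k$ largest eigenvalue moduli and of the $k$ largest singular values. Real coarse-grainings behave differently. Every real compression of odd order of a skew-symmetric matrix is singular, so neither product gives a lower bound, even up to a constant factor.

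This paper gives a formula that holds for all real invertible $A$, with error at most $(m\ln2+4)/k$, where $m=\min(k,n-k)$ (Theorem 3.1). It is exact, and equal to (1.1), for normal matrices whose $k$ leading eigenvalues are closed under conjugation. We then work out three cases, the last of which shows that the term $m\ln 2$ is needed whenever $m\ge2$. Finally, we prove that an error bounded away from zero is unavoidable for polynomial-time methods unless $\mathrm P=\mathrm{NP}$ (Theorem 5.1).

## 2 Basic Notions and Problem Formulation

### 2.1 Micro and macro dynamics

We use the model of [1]. The micro-state follows

$$x_{t+1}=Ax_t+\varepsilon_t,\qquad \varepsilon_t\sim\mathcal N(0,\Sigma),$$

where $A\in\mathbb R^{n\times n}$ is invertible and $\Sigma$ is positive definite.

**Definition 2.1** (Coarse-graining). Let $1\le k<n$. A coarse-graining is a matrix $W\in\mathbb R^{k\times n}$ of rank $k$. Its macro dynamics has parameter matrix $A_M=WAW^\dagger$ and noise covariance $W\Sigma W^T$, where $W^\dagger$ is the Moore–Penrose inverse.

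### 2.2 Causal emergence

The following closed form is derived in [1] for small noise, as a difference of dimension-averaged effective informations. We take it as the definition.

**Definition 2.2** (Causal emergence). Put $\Delta\mathcal J=\Delta\mathcal J_1+\Delta\mathcal J_2$, where the degeneracy and determinism terms are

$$\Delta\mathcal J_1=\ln\frac{|\det(WAW^\dagger)|^{1/k}}{|\det A|^{1/n}},\qquad \Delta\mathcal J_2=\ln\frac{(\det\Sigma)^{1/(2n)}}{\det(W\Sigma W^T)^{1/(2k)}}.$$

For $\eta\ge0$, the bound on eliminated uncertainty is the constraint $\Delta\mathcal J_2\le\eta$. We write $\Delta\mathcal J^*$ for the maximum of $\Delta\mathcal J$ under this constraint, with $\ln0=-\infty$.

### 2.3 Compressions and the parity factor

Write $|x|$ for the Euclidean norm, $\|A\|$ for the operator norm, and $\operatorname{sym}A=(A+A^T)/2$. Let $s_1\ge\dots\ge s_n$ be the singular values of $A$, and put

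$$\Pi_j(A)=s_1\cdots s_j,\qquad r_k(A)=\max\{|\det(Q^TAQ)|:\ Q\in\mathbb R^{n\times k},\ Q^TQ=I\}.$$

We often use the standard bound $|\det(Y^TAX)|\le\Pi_j(A)$ for matrices $X,Y$ with $j$ orthonormal columns.

**Definition 2.3** (Parity factor). For $\mu>0$, let

$$\delta(A,\mu)=\max_{x\in\mathbb R^n\setminus\{0\}}\frac{2\mu\,|x^TAx|}{\mu^2|x|^2+|Ax|^2}\in[0,1].$$

Call $A$ *matched* for $k$ and $\mu$ if $(-1)^k\det(\mu^2I-A^2)\ge0$, and set

$$\theta_k(A,\mu)=\begin{cases}1&\text{if $A$ is matched,}\\ \delta(A,\mu)&\text{otherwise.}\end{cases}$$

We write $\theta_k$ for the value at $\mu=s_k$ if $2k\le n$, and at $\mu=s_{k+1}$ if $2k>n$.

If neither $\mu$ nor $-\mu$ is an eigenvalue, being matched means that the number of real eigenvalues of modulus greater than $\mu$ has the same parity as $k$. The number $\delta(A,\mu)$ is the spectral radius of $\mu(\mu^2I+A^TA)^{-1}(A+A^T)$. It vanishes exactly when $A$ is skew-symmetric.

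## 3 Maximal causal emergence

### 3.1 Bounds for the degeneracy term

The first lemma removes the noise from the problem.

**Lemma 3.1.** We have

$$\Delta\mathcal J^*=\frac1k\ln r_k(A)-\frac1n\ln|\det A|+\eta,\qquad r_k(A)=|\det A|\,r_{n-k}(A^{-1}). \tag{3.1}$$

In particular, the cases $k=1$ and $k=n-1$ are solved by $r_1(A)=\|\operatorname{sym}A\|$ and $r_{n-1}(A)=|\det A|\,\|\operatorname{sym}A^{-1}\|$.

*Proof.* Write $W=CQ^T$ with $C$ invertible and $Q^TQ=I$. Then $WAW^\dagger=C(Q^TAQ)C^{-1}$. Rescaling $W$ leaves $\Delta\mathcal J_1$ unchanged and can make $\Delta\mathcal J_2=\eta$, which proves the first identity. The second follows from Jacobi's identity $\det(Q^TAQ)=\det A\,\det(Q_\perp^TA^{-1}Q_\perp)$, where $(Q,Q_\perp)$ is orthogonal. ∎

The next two lemmas bound $r_k(A)$ from both sides.

**Lemma 3.2.** If $s_{k+1}\le\mu\le s_k$, then $r_k(A)\le\theta_k(A,\mu)\,\Pi_k(A)$.

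**Lemma 3.3.** With $m=\min(k,n-k)$, we have $r_k(A)\ge\frac3{140}\,2^{-m}\,\theta_k\,\Pi_k(A)$.

They are proved in Appendices A and B. The parity in Lemma 3.2 was suggested by the classical fact that the maximal isotropic subspaces of a split quadratic form fall into two families [7]. Here the form is $x^Ty$, and $\delta$ measures how far the graph of $A/\mu$ is from being isotropic. The proofs do not use this theory.

### 3.2 Maximization under given information loss

**Theorem 3.1.** Let $A\in\mathbb R^{n\times n}$ be invertible, $\Sigma$ positive definite, $\eta\ge0$, $1\le k<n$ and $m=\min(k,n-k)$. Put

$$\mathcal F=\frac1k\sum_{i=1}^k\ln s_i-\frac1n\sum_{i=1}^n\ln s_i+\frac1k\ln\theta_k+\eta .$$

1. The maximal causal emergence satisfies
$$\mathcal F-\frac{m\ln2+4}{k}\ \le\ \Delta\mathcal J^*\ \le\ \mathcal F. \tag{3.2}$$
2. If $A$ is normal and the multiset $\{\lambda_1,\dots,\lambda_k\}$ is closed under conjugation, then $\Delta\mathcal J^*=\mathcal F$, and both equal (1.1).
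3. For all $n,k$ with $m\ge2$, there are matrices for which $\mathcal F-\Delta\mathcal J^*$ is arbitrarily close to $(m\ln2)/k$.

*Proof.* (1) Insert Lemmas 3.2 and 3.3 into (3.1), and use $\ln(140/3)<4$.

(2) There is a real invariant subspace with eigenvalues $\lambda_1,\dots,\lambda_k$, and $|\lambda_i|=s_i$. Hence $r_k(A)\ge\Pi_k(A)$. Lemma 3.2 then forces equality and $\theta_k=1$.

(3) The matrices are given in Section 4.3. ∎

The value $-\infty$ occurs only when $A$ is skew-symmetric and $k$ is odd.

### 3.3 A near-optimal strategy and the conditions for causal emergence

The proof of Lemma 3.3 is constructive. Starting from $A$ or $A^{-1}$, it removes $m$ directions one at a time, using singular value decompositions, eigenvectors and at most one scalar equation. Let $Q$ be an orthonormal basis of the resulting $k$-dimensional subspace, after taking the orthogonal complement in the case of $A^{-1}$. Then

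$$W=e^{-\eta}\,(\det\Sigma)^{1/(2n)}\det(Q^T\Sigma Q)^{-1/(2k)}\,Q^T$$

satisfies the constraint and meets the lower bound in (3.2).

Consequently, some admissible $W$ has $\Delta\mathcal J>0$ whenever $\mathcal F>(m\ln2+4)/k$. No admissible $W$ does when $\mathcal F\le0$.

## 4 Results

### 4.1 Integrated random walk

A position driven by a diffusing velocity has

$$A=\begin{pmatrix}1&b\\0&1\end{pmatrix}.$$

For $k=1$, Lemma 3.1 gives $\Delta\mathcal J^*=\ln(1+|b|/2)+\eta$. Formula (1.1) gives $\eta$ for every $b$, so its error is unbounded. As $|b|\to\infty$ we have $s_1\sim|b|$ and $\theta_1\to1/\sqrt2$, so the error of $\mathcal F$ tends to $\frac12\ln2$.

### 4.2 Spiral with a quarter turn

Take $k=2$ and

$$A=\begin{pmatrix}a&0&0\\0&0&-b\\0&b&0\end{pmatrix},\qquad a>b>0.$$

Lemma 3.1 gives $r_2(A)=b^2$, whereas $\Pi_2(A)=ab$. The singular value formula is therefore too large by $\frac12\ln(a/b)$, although $A$ is normal and $k$ is even.

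Exactly one real eigenvalue exceeds $\mu=b$, so $A$ is not matched and $\theta_2=2ab/(a^2+b^2)$. The error of $\mathcal F$ is below $\frac12\ln2$ for all $a>b>0$.

### 4.3 Separated scales

When $s_{k+1}\ll s_k$, the remaining error is determined by the angles between the leading input and output directions of $A$.

**Proposition 4.1.** Let $\phi_1,\dots,\phi_k$ be the principal angles between the spans of the first $k$ left and the first $k$ right singular vectors of $A$. Then

$$\left|\frac{r_k(A)}{\Pi_k(A)}-\prod_{i=1}^k\cos^2\frac{\phi_i}2\right|\le\frac{s_{k+1}}{s_k}.$$

*Proof.* Let $U,V\in\mathbb R^{n\times k}$ contain these singular vectors. Expand $\det(Q^TAQ)$ by the singular value decomposition and the Cauchy–Binet formula. The leading term is $\Pi_k\det(Q^TU)\det(V^TQ)$. By Cauchy–Schwarz, the other terms sum to at most $\Pi_ks_{k+1}/s_k$ in absolute value.

By concavity of $\ln\det$,

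$$|\det(Q^TU)\det(V^TQ)|\le\det\Big(Q^T\,\frac{UU^T+VV^T}2\,Q\Big)\le\prod_{i=1}^k\frac{1+\cos\phi_i}2 .$$

Equality holds when the columns of $Q$ bisect the pairs of principal vectors. ∎

For $2\le k\le n/2$ and small $\epsilon>0$, consider

$$A_\epsilon=\begin{pmatrix}1&0\\ \epsilon^{-1}&\epsilon\end{pmatrix}\oplus\begin{pmatrix}0&\epsilon\\1&0\end{pmatrix}^{\oplus(k-1)}\oplus\epsilon I_{n-2k}.$$

Here $s_k=1$ and $s_{k+1}=\epsilon$. Since $1$ is an eigenvalue, $\theta_k=1$. As $\epsilon\to0$, every $\phi_i$ tends to $\pi/2$, so $r_k/\Pi_k\to2^{-k}$. For $k>n/2$, invert the example for $n-k$ and use (3.1). This proves part 3 of Theorem 3.1.

A positive diagonal matrix with the same singular values has $\theta_k=1$ and $r_k=\Pi_k$. Thus, for $m\ge2$, the singular values and $\theta_k$ cannot always locate $\Delta\mathcal J^*$ in an interval of any fixed length less than $(m\ln2)/k$.

## 5 Discussion

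### 5.1 Hardness of a more accurate formula

A formula using more information about $A$ could be more accurate than $\mathcal F$. The next theorem limits this possibility.

**Theorem 5.1.** There is an absolute constant $c>0$ such that estimating $\Delta\mathcal J^*$ with additive error at most $c$ is NP-hard. This holds even for $k=n/2$, $\Sigma=I$, $\eta=0$ and rational $A$ with $s_1\le2s_n$.

The proof is in Appendix C. Together with Theorem 3.1, it shows that, unless $\mathrm P=\mathrm{NP}$, the best worst-case error achievable in polynomial time lies between two positive absolute constants.

Hardness results are known for quadratic optimization on Grassmannians [8], for choosing columns of maximal volume [9], and for means of volumes on a common subspace [10]. In Theorem 5.1 the input is a single matrix and the subspace is unrestricted, so the discrete structure must be created by the dynamics. We do this with a spectral gap for a conjugation action, an idea familiar from quantum expanders [13].

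### 5.2 About the eigenvalue formula

The macro dynamics in [1] is motivated by the closure relation $WA=A_MW$, but the maximization there runs over all $W$ of rank $k$. If closure is imposed, the row space of $W$ is invariant under $A^T$. For that restricted problem, (1.1) is correct whenever $\{\lambda_1,\dots,\lambda_k\}$ is closed under conjugation.

Without closure, it is usually a strict underestimate. Suppose that $|\lambda_k|>|\lambda_{k+1}|$. In an orthonormal basis adapted to the dominant invariant subspace, write

$$A=\begin{pmatrix}B&C\\0&D\end{pmatrix}.$$

Tilting this subspace to the graph of $tZ$ multiplies the compressed determinant by $1+t\operatorname{tr}(B^{-1}CZ)+O(t^2)$. Hence $\Delta\mathcal J^*$ exceeds (1.1) whenever $C\neq0$. The corresponding equality problem over $\mathbb C$ is treated in [6].

## 6 Conclusion

For every real invertible linear system with nondegenerate Gaussian noise, the singular values and the parity factor determine the maximal causal emergence to within $\ln2+4/k$. The constant $\ln 2$ is optimal for this formula, and some constant error is unavoidable in polynomial time unless $\mathrm P=\mathrm{NP}$.

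We do not know whether the term $4/k$ in (3.2) can be dropped, or how large $c$ can be in Theorem 5.1. Orthonormal coarse-graining with anisotropic noise is a different optimization problem and is not treated here.

## Appendix A: The upper bound

**Proof of Lemma 3.2.** Rescale so that $\mu=1$. Since $r_k\le\Pi_k$ always holds, we may assume that $(-1)^k\det(I-A^2)<0$. Fix $Q$ with $Q^TQ=I$ and $B=Q^TAQ$ invertible. Put $P=QQ^T$ and $P'=I-P$.

Consider the polynomials

$$p_\pm(\tau)=\det\big(\tau P+P'\mp(P+\tau P')A\big).$$

Their product equals $(-1)^k(\det B)^2$ at $\tau=0$ and $\det(I-A^2)$ at $\tau=1$. These values have opposite signs. Hence there are $\tau\in(0,1)$, a sign $\sigma$ and a real vector $x\ne0$ such that $y=Ax$ satisfies

$$Py=\sigma\tau Px,\qquad P'x=\sigma\tau P'y .$$

The vectors $Px$ and $P'y$ cannot both vanish, so we normalize $|Px|^2+|P'y|^2=1$. Then

$$|x^Ty|=\tau,\qquad |x|^2+|y|^2=1+\tau^2,\qquad |Py|^2+|P'x|^2=\tau^2. \tag{A.1}$$

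In particular, $\delta(A,1)\ge2\tau/(1+\tau^2)$.

Let $M$ be obtained from $(A^TA)^{1/2}$ by replacing each eigenvalue $s_i$ with $\max(s_i,1)$. Then $\det M=\Pi_k$, and both $M^{-1}$ and $AM^{-1}$ are contractions. The square matrix

$$\Phi=\begin{pmatrix}Q^TAM^{-1}\\ Q_\perp^TM^{-1}\end{pmatrix}$$

has $|\det\Phi|=|\det B|/\Pi_k$. By (A.1), the vector $z=Mx$ satisfies $|\Phi z|^2=\tau^2$ and $|z|^2\ge\max(|x|^2,|y|^2)\ge(1+\tau^2)/2$. So the least eigenvalue $\gamma$ of $\Phi\Phi^T$ satisfies

$$\gamma\le\frac{2\tau^2}{1+\tau^2}<1 .$$

Both row blocks of $\Phi$ are contractions. If $C$ denotes the off-diagonal block of $\Phi\Phi^T$, it follows that

$$0\preceq\Phi\Phi^T\preceq\begin{pmatrix}I&C\\C^T&I\end{pmatrix}.$$

The matrix on the right has eigenvalues $1\pm c_i$, where $c_1\ge c_2\ge\cdots$ are the singular values of $C$, and its other eigenvalues equal $1$. By monotonicity of eigenvalues, $\gamma\le1-c_1$. For the same reason, the product of the other $n-1$ eigenvalues of $\Phi\Phi^T$ is at most

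$$(1+c_1)\prod_{i\ge2}(1-c_i^2)\le1+c_1\le2-\gamma .$$

Since $\gamma(2-\gamma)$ increases on $[0,1]$,

$$(\det\Phi)^2\le\gamma(2-\gamma)\le\frac{4\tau^2}{(1+\tau^2)^2}\le\delta(A,1)^2 .\qquad∎$$

## Appendix B: The lower bound

In this appendix matrices may be singular. We abbreviate $\delta(A)=\delta(A,1)$ and $\theta(A)=\theta_k(A,1)$. For a unit vector $q$, let $A_q$ be the compression of $A$ to $q^\perp$. Then $r_k(A_q)\le r_k(A)$ and $s_i(A_q)\le s_i(A)$.

Put $\|x\|_A^2=|x|^2+|Ax|^2$. Compression does not increase $|Ax|$, so

$$\delta(A_q)\ge 2|x^TAx|/\|x\|_A^2\qquad\text{for every nonzero }x\perp q. \tag{B.1}$$

The following lemma removes one direction while controlling both a product of singular values and $\delta$.

**Lemma B.1.** Let $A$ have order $n$, and let $1\le j\le n-2$.

(a) Some unit $q$ has $\Pi_j(A_q)\ge\frac12\Pi_j(A)$.

(b) If $j\le n-3$, some unit $q$ has $\Pi_j(A_q)\ge\frac12\Pi_j(A)$ and $\delta(A_q)\ge\delta(A)$.

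(c) If $s_{j+1}\le1$, some unit $q$ has $\Pi_j(A_q)\ge\frac3{10}\Pi_j(A)$ and $\delta(A_q)\ge\frac59\delta(A)$.

*Proof.* Let $A=\sum s_iu_iv_i^T$ be a singular value decomposition. Let $\mathcal U$ and $\mathcal V$ be the spans of the $u_i$ and of the $v_i$ with $i>j$. We claim that, if $u\in\mathcal U$ and $v\in\mathcal V$ are unit vectors with $u^TAv=0$, then

$$\Pi_j(A_q)\ge|q^Tu|\,|q^Tv|\,\Pi_j(A)\qquad\text{for every unit }q. \tag{B.2}$$

Assume that the right side is nonzero. Put $X=(v_1,\dots,v_j,v)$ and $Y=(u_1,\dots,u_j,u)$, so that $Y^TAX=\operatorname{diag}(s_1,\dots,s_j,0)$. Let $X_0$ and $Y_0$ be orthonormal bases of $(X^Tq)^\perp$ and $(Y^Tq)^\perp$ in $\mathbb R^{j+1}$. By Jacobi's identity, the minor formed by the first $j$ rows of $X_0$ has absolute value $|q^Tv|/|X^Tq|\ge|q^Tv|$. The same holds for $Y_0$ with $u$. The columns of $XX_0$ and of $YY_0$ are orthonormal and lie in $q^\perp$. Hence $\Pi_j(A_q)\ge|\det(Y_0^TY^TAXX_0)|$, which gives (B.2).

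(a) Choose a unit $v\in\mathcal V$ and a unit $u\in\mathcal U$ orthogonal to $Av$. Choose the sign of $u$ so that $c=u^Tv\ge0$. For $q=(u+v)/|u+v|$, the factor in (B.2) is $(1+c)/2\ge1/2$.

(b) Fix $x$ with $\|x\|_A=1$ and $2|x^TAx|=\delta(A)$. Since $\mathcal U$ and $\mathcal V$ have dimension at least three, we can also require $u,v\perp x$ in the construction of (a). Then $q\perp x$, and (B.1) applies.

(c) Take $x$ as in (b). Choose unit vectors $v\in\mathcal V$ and $u\in\mathcal U$ with $v\perp x$, $u\perp Av$ and $c=u^Tv\ge0$. Write $u=cv+\sqrt{1-c^2}\,w$ with a unit $w\perp v$, and put $q=(3v+w)/\sqrt{10}$. The factor in (B.2) is $\frac3{10}\big(3c+\sqrt{1-c^2}\big)\ge\frac3{10}$.

The vector $x'=x-\frac13(w^Tx)v$ is orthogonal to $q$. Since $|x|\le 1$ and $|Av|\le1$, we have $\|x'-x\|_A^2\le2/9$. So the angle $\alpha$ between $x$ and $x'$, in the inner product belonging to $\|\cdot\|_A$, has $\sin^2\alpha\le2/9$.

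In this inner product, the form $z\mapsto2z^TAz$ is represented by a self-adjoint operator of norm $\delta(A)$, and $x$ is an eigenvector with eigenvalue $\pm\delta(A)$. Therefore

$$2|x'^TAx'|\ge\delta(A)(\cos^2\alpha-\sin^2\alpha)\|x'\|_A^2\ge\tfrac59\,\delta(A)\,\|x'\|_A^2 .$$

Now apply (B.1) to $x'$. ∎

**Proof of Lemma 3.3.** Fix $k\ge1$. For $d\ge1$, let $\mathcal C_d$ be the class of real matrices of order $k+d$ with $s_{k+1}\le1$. On this class put

$$\Lambda(A)=\Pi_k(A)\min(1,s_k)\ \ge\ \Pi_{k+1}(A).$$

All bounds below are trivial if $\Pi_k(A)=0$, so we assume $\Pi_k(A)>0$. If $0<c\le1$ and $s_i(A')\le s_i(A)$ for $i\le k$, then

$$\Pi_k(A')\ge c\,\Pi_k(A)\quad\Longrightarrow\quad s_k(A')\ge c\,s_k(A)\ \text{ and }\ \Lambda(A')\ge c^2\Lambda(A). \tag{B.3}$$

*Step 1: codimension one.* We show that, for $A\in\mathcal C_1$,

$$r_k(A)\ge\frac{\Pi_k(A)}2\cdot\frac{\theta(A)s_k}{1+\theta(A)s_k}\ge\frac14\,\theta(A)\Lambda(A). \tag{B.4}$$

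Let $T$ be the adjugate of $A$. Since $\det A_q=q^TTq$, we have $r_k(A)=\|\operatorname{sym}T\|$. The two largest singular values of $T$ are $\Pi_k$ and $\Pi_ks_{k+1}/s_k$. The two largest singular values of its skew-symmetric part are equal. Singular values are 1-Lipschitz in the operator norm, so

$$2r_k(A)\ge\Pi_k\,(1-s_{k+1}/s_k).$$

Next, $(Ax)^TT(Ax)=\det A\cdot x^TAx$. Taking $x$ with $\|x\|_A=1$ that attains $\delta(A)$ gives $2r_k(A)\ge\delta(A)\Pi_{k+1}$.

If $A$ is matched, then $\det(A^2-I)\le0\le\det A^2$, so $A$ has a real eigenvalue $\lambda$ with $|\lambda|\le1$. A unit eigenvector $q$ satisfies $\lambda\,q^TTq=\det A$, whence $r_k(A)\ge\Pi_{k+1}$.

In all cases, then, $\rho=2r_k(A)/\Pi_k$ satisfies $\rho\ge\theta(A)s_{k+1}\ge\theta(A)s_k(1-\rho)$. This proves (B.4).

*Step 2: a bound in terms of $\delta$.* Let $A\in\mathcal C_2$, and apply Lemma B.1(c) with $j=k$. By (B.3) and $\theta\ge\delta$,

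$$\theta(A_q)\,s_k(A_q)\ge z/6,\qquad\text{where } z=\delta(A)\min(1,s_k)\le1.$$

Since $(z/6)/(1+z/6)\ge z/7$, the first inequality of (B.4) gives

$$r_k(A)\ge\tfrac12\cdot\tfrac3{10}\cdot\tfrac17\,\delta(A)\Lambda(A)=\tfrac3{140}\,\delta(A)\Lambda(A)\qquad(A\in\mathcal C_2). \tag{B.5}$$

For $A\in\mathcal C_3$, apply Lemma B.1(b) with $j=k$. Then (B.3) and (B.5) give $r_k(A)\ge\frac3{560}\delta(A)\Lambda(A)$. We have thus proved

$$r_k(A)\ge\tfrac3{70}\,2^{-d}\,\delta(A)\,\Pi_{k+1}(A)\qquad(A\in\mathcal C_d) \tag{B.6}$$

for $d\le3$. For $d\ge4$, it follows by induction from Lemma B.1(b) with $j=k+1$.

*Step 3: matched matrices.* We prove by induction on $d$ that

$$r_k(A)\ge\tfrac3{140}\,2^{-d}\,\Pi_{k+1}(A)\qquad(A\in\mathcal C_d\text{ matched}). \tag{B.7}$$

The case $d=1$ follows from (B.4). For $d\ge2$, take $q$ from Lemma B.1(a), with $j=k$ if $d=2$ and $j=k+1$ if $d\ge3$. For $0\le t\le1$, put

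$$D_t=I-(1-t)qq^T,\qquad A(t)=D_tAD_t .$$

As $D_t$ is a contraction, $s_i(A(t))\le s_i(A)$. Also $r_k(A(t))\le r_k(A)$, because $D_tQ=Q_1C$ with $Q_1^TQ_1=I$ and $|\det C|\le1$. Since $A_q$ is a compression of $A(t)$, we have $\Pi_j(A(t))\ge\frac12\Pi_j(A)$.

Suppose first that $A_q$ is matched. For $d=2$, (B.3) and (B.4) give $r_k(A)\ge\Lambda(A)/16$, which suffices. For $d\ge3$, apply the induction hypothesis to $A_q$.

Suppose now that $A_q$ is not matched. Since $A(0)=A_q\oplus0$ and $A(1)=A$, there is $t\in(0,1]$ with $\det(I-A(t)^2)=0$. Then $A(t)$ has eigenvalue $1$ or $-1$, so $\delta(A(t))=1$. For $d=2$, apply (B.5) to $A(t)$ and use $\Lambda(A(t))\ge\Lambda(A)/4$. For $d\ge3$, apply (B.6) to $A(t)$. Both give (B.7).

*Step 4: conclusion.* Let $A$ be invertible of order $n$. Applying (B.6) and (B.7) to $A/s_{k+1}$ yields, for every $1\le k<n$,

$$r_k(A)\ge\tfrac3{140}\,2^{-(n-k)}\,\theta_k(A,s_{k+1})\,\Pi_k(A). \tag{B.8}$$

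This is the lemma for $2k>n$.

For $2k\le n$, apply (B.8) to $A^{-1}$ with $n-k$ in place of $k$. We have $s_{n-k+1}(A^{-1})=1/s_k$ and $\Pi_{n-k}(A^{-1})=\Pi_k(A)/|\det A|$. The substitution $x\mapsto Ax$ shows that $\delta(A^{-1},1/\mu)=\delta(A,\mu)$. Moreover, $\det(\mu^{-2}I-A^{-2})$ is a positive multiple of $(-1)^n\det(\mu^2I-A^2)$. Hence $\theta_{n-k}(A^{-1},1/\mu)=\theta_k(A,\mu)$, and (3.1) completes the proof. ∎

## Appendix C: Hardness

We use two published results.

* There is $\gamma_0>0$ such that it is NP-hard to estimate the maximum cut of a cubic graph on $N$ vertices within $\gamma_0N$. This follows from the constant-factor inapproximability proved in [11], since the maximum cut is at least $3N/4$.
* Let $\Gamma=EL_3(\mathbb Z[t])$, the group generated by the twelve elementary matrices $g_1,\dots,g_{12}$ with off-diagonal entry $1$ or $t$. It has Kazhdan's property (T) (Shalom and Vaserstein; see [12, Theorem 1.1]). That is, there is $\kappa>0$ such that, in any unitary representation, each vector $\xi$ lies within $\kappa^{-1}\max_a\|g_a\xi-\xi\|$ of the subspace of invariant vectors.

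### C.1 The construction

Take a cubic graph on $N$ vertices, with maximum cut $\mathrm{mc}$. Choose a prime $p\in[N,2N]$ and identify the vertex set with a subset $V$ of $\mathbb F_p$. Put

$$\Omega=V\times\mathbb P^2(\mathbb F_p),\qquad h=|\Omega|=N(p^2+p+1).$$

The group $\Gamma$ permutes $\Omega$ by $g(v,\ell)=(v,g(v)\ell)$, where $g(v)$ is obtained by evaluating at $t=v$ modulo $p$. We also write $g_a$ for the resulting permutation matrices. Let $G$ be the adjacency matrix of the graph tensored with the identity, so that $G$ acts on $\mathbb C^\Omega$ and $\|G\|\le3$.

Identify $\mathbb R^n$ with $(\mathbb C^\Omega)^{24}$, so that $n=48h$, and let $k=24h$. Write $b'=b+12$. Let $D$ multiply the $a$-th block by $z_a=(1+\mathrm ia)/(1-\mathrm ia)$. This is a rational orthogonal matrix. The $z_a$ are nonreal and have distinct real parts. Hence a real matrix commutes with $D$ exactly when it is block diagonal and complex linear.

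Fix a positive integer $K$. For $1\le a,b\le12$, let $T_{ab}=I$ if $a\ne b$, and let $T_{aa}=g_a$. Let $E$ be the symmetric matrix whose only nonzero blocks on or above the diagonal are

$$E_{ab'}=K\,T_{ab}\quad(1\le a,b\le12),\qquad E_{1,2}=G .$$

For a small rational $\epsilon>0$, define

$$H=DED^T-E,\qquad A=D\big(I+\epsilon H+\tfrac12\epsilon^2H^2\big).$$

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius product and norm of real $n\times n$ matrices, and $\|\cdot\|_2$ for the Hilbert–Schmidt norm of complex $h\times h$ matrices. For an orthogonal projection $P$, put $P'=I-P$ and $X_P=PXP'+P'XP$. Finally, let

$$\omega=\max\{\|E_P\|_F^2:\ P\text{ an orthogonal projection of any rank with }PD=DP\}.$$

### C.2 Relating $\omega$ to the maximum cut

**Lemma C.1.** Put $\omega_0=h(576K^2+8\,\mathrm{mc}/N)$. Some projection $P_0$ of rank $k$ that commutes with $D$ has $\|E_{P_0}\|_F^2=\omega_0$. Moreover, $\omega\le\omega_0+C_0h(1/K+1/p)$ for an absolute constant $C_0$.

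*Proof.* A projection $P$ commuting with $D$ has diagonal blocks $(I+R_a)/2$ and $(I-R_{b'})/2$, where $1\le a,b\le12$ and the $R$'s are Hermitian unitaries. We have $\|E_P\|_F=\|PE-EP\|_F$. Each off-diagonal block appears twice in this commutator, and passing to real matrices doubles squared norms. The parallelogram law therefore gives

$$\|E_P\|_F^2=576K^2h-K^2\sum_{a,b}\|R_aT_{ab}-T_{ab}R_{b'}\|_2^2+\|R_1G-GR_2\|_2^2. \tag{C.1}$$

Let $\sigma$ be an $N\times N$ diagonal sign matrix, and take every $R$ equal to $\sigma\otimes I$. Then $P$ has real rank $k$, the sum vanishes, and the last term equals $8(h/N)\operatorname{cut}(\sigma)$. A maximum cut gives $P_0$.

Now let $P$ attain $\omega$. In the rest of this proof, implied constants are absolute. The last term of (C.1) is at most $36h$, and $\omega\ge576K^2h$. So each norm in the sum is at most $6\sqrt h/K$. The terms with $a\ne b$ show that all $24$ matrices $R$ are within $O(\sqrt h/K)$ of $R_1$. The terms with $a=b$ then give $\|R_1g_a-g_aR_1\|_2=O(\sqrt h/K)$.

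Let $\bar R$ be the average of the conjugates of $R_1$ under the finite image of $\Gamma$. It is a Hermitian contraction. Property (T), applied to the conjugation action, gives $\|R_1-\bar R\|_2=O(\sqrt h/K)$.

The group $SL_3(\mathbb F_p)$ is 2-transitive on $\mathbb P^2(\mathbb F_p)$. For $v\ne w$, the map $g\mapsto(g(v),g(w))$ is onto $SL_3(\mathbb F_p)^2$, because a polynomial can take any two values at $v$ and $w$. These facts determine the orbits of $\Gamma$ on $\Omega\times\Omega$, and show that

$$\bar R=X\otimes(I-J)+X'\otimes J,$$

where $J$ projects onto the constant functions, $X$ is real diagonal, and $\|X\|,\|X'\|\le1$. Thus $\|\bar R-X\otimes I\|_2\le2\sqrt N\le2\sqrt h/p$.

Let $\sigma=\operatorname{sign}X$, with $\operatorname{sign}0=1$. Then $\sigma\otimes I$ is a unitary nearest to $X\otimes I$, so it is at least as near as $R_1$. Hence $R_1$ and $R_2$ are within $O(\sqrt h\,(1/K+1/p))$ of $\sigma\otimes I$. The last term of (C.1) is therefore at most $8(h/N)\operatorname{cut}(\sigma)+O(h(1/K+1/p))$. ∎

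### C.3 Relating $r_k(A)$ to $\omega$

From now on, implied constants may depend on $K$ but not on the graph or on $\epsilon$, and $\epsilon$ is small in terms of $K$. For matrices, $O(\cdot)$ refers to the operator norm.

**Lemma C.2.** We have $\epsilon^2\omega_0-O(\epsilon^3n)\le\ln r_k(A)\le\epsilon^2\omega+O(\epsilon^3n)$.

*Proof.* Let $Q\in\mathbb R^{n\times k}$ satisfy $Q^TQ=I$, and put $P=QQ^T$ and $Y=D^TPD-P$. Let $\tilde P$ be the projection onto the range of $AQ$, and let $\phi_i$ be the principal angles between the ranges of $P$ and $\tilde P$. Then

$$\ln|\det Q^TAQ|=\tfrac12\ln\det(Q^TA^TAQ)+\sum_i\ln\cos\phi_i ,$$

$$\sum_i\ln\cos\phi_i\le-\tfrac12\sum_i\sin^2\phi_i=-\tfrac14\|P-\tilde P\|_F^2 .$$

If $P-\tilde P=O(\epsilon)$, the last inequality is an equality up to $O(\epsilon^4n)$. Since $A^TA=I+2\epsilon H+2\epsilon^2H^2+O(\epsilon^3)$, Taylor expansion gives

$$\tfrac12\ln\det(Q^TA^TAQ)=\epsilon\langle P,H\rangle+\tfrac12\epsilon^2\|H_P\|_F^2+O(\epsilon^3n),$$

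$$D^T\tilde PD=P+\epsilon H_P+O(\epsilon^2).$$

Also $\langle P,H\rangle=\langle Y,E\rangle$. Therefore

$$\ln|\det Q^TAQ|\le\epsilon\langle Y,E\rangle+\tfrac12\epsilon^2\|H_P\|_F^2-\tfrac14\|Y-\epsilon H_P+O(\epsilon^2)\|_F^2+O(\epsilon^3n), \tag{C.2}$$

with equality, up to the error term, when $Y=O(\epsilon)$.

Suppose that $\|Y\|_F=O(\epsilon\sqrt n)$. Then the $O(\epsilon^2)$ inside the norm contributes $O(\epsilon^3n)$. Since $P$ and $P+Y$ are projections, $PYP=-PY^2P$ and $P'YP'=P'Y^2P'$. It follows that

$$|\langle Y,E-E_P\rangle|\le\|E\|\,\|Y\|_F^2=O(\epsilon^2n).$$

So we may replace $E$ by $E_P$ in (C.2). Completing the square turns its right side into

$$\tfrac12\epsilon^2\big(\|E_P\|_F^2+\|(E+H)_P\|_F^2\big)-\tfrac14\|Y-\epsilon(H+2E)_P\|_F^2+O(\epsilon^3n).$$

As $E+H=DED^T$, we have $\|(E+H)_P\|_F=\|E_{P+Y}\|_F$. The map $P\mapsto E_P$ is Lipschitz in the Frobenius norm, with constant $O(1)$. Hence

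$$\ln|\det Q^TAQ|\le\epsilon^2\|E_P\|_F^2-\tfrac14\|Y-\epsilon(H+2E)_P\|_F^2+O(\epsilon^3n), \tag{C.3}$$

again with equality up to the error term when $Y=O(\epsilon)$.

*Upper bound.* We may assume $\ln|\det Q^TAQ|\ge0$. Then (C.2) forces $\|Y\|_F=O(\epsilon\sqrt n)$, so (C.3) applies.

Let $\bar P$ be the matrix commuting with $D$ that is nearest to $P$ in the Frobenius norm. It is symmetric. The map $X\mapsto D^TXD$ is orthogonal, and its eigenvalues lie in a fixed finite set. Thus $\|P-\bar P\|_F=O(\|Y\|_F)$.

The spectral projection $P_1$ of $\bar P$ for $[\frac12,\infty)$ commutes with $D$ and is an orthogonal projection nearest to $\bar P$. So $\|P-P_1\|_F\le2\|P-\bar P\|_F=O(\epsilon\sqrt n)$. This gives $\|E_P\|_F^2\le\omega+O(\epsilon n)$, and (C.3) proves the upper bound.

*Lower bound.* Take $P_0$ from Lemma C.1. The symmetric matrix $(H+2E)_{P_0}$ is complex linear and has zero diagonal blocks. Let $Z$ be obtained from it by dividing the $(a,b)$ block by $\bar z_az_b-1$ for all $a\ne b$. Then $Z$ is symmetric, $Z=O(1)$, $Z_{P_0}=Z$, and

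$$D^TZD-Z=(H+2E)_{P_0}.$$

Put $S=ZP_0-P_0Z$, which is skew-symmetric. The matrix

$$P=e^{\epsilon S}P_0e^{-\epsilon S}=P_0+\epsilon Z+O(\epsilon^2)$$

is an orthogonal projection of rank $k$, and its $Y$ equals $\epsilon(H+2E)_P+O(\epsilon^2)$. The equality case of (C.3) now gives $\ln|\det Q^TAQ|=\epsilon^2\omega_0+O(\epsilon^3n)$. ∎

**Proof of Theorem 5.1.** Since $\operatorname{tr}H=0$, we have $\ln|\det A|=O(\epsilon^3n)$. With $\eta=0$, Lemmas 3.1, C.1 and C.2 give

$$\left|\frac{3\,\Delta\mathcal J^*}{\epsilon^2}-72K^2-\frac{\mathrm{mc}}N\right|\le\frac{C_0}8\Big(\frac1K+\frac1p\Big)+C_K\,\epsilon,$$

where $C_K$ depends only on $K$. First fix $K$ large, and then fix $\epsilon$ small. For all sufficiently large $N$, the right side is then at most $\gamma_0/2$, and $s_1\le2s_n$. Smaller graphs can be solved directly.

The matrix $A$ is rational and can be built in polynomial time. An estimate of $\Delta\mathcal J^*$ within $c=\epsilon^2\gamma_0/6$ gives an estimate of $\mathrm{mc}$ within $\gamma_0N$, which is NP-hard to obtain. ∎
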